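# Exact recovery of the center of symmetry of an unknown signal at a fixed noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown symmetric signal is observed once, in Gaussian white noise of fixed level $\varepsilon$. We ask how irregular it must be for its center of symmetry to be found without any error. Over signals whose cosine coefficients satisfy $f_k^2\ge ck^{-1/2}$, this is possible if and only if $c\ge 2\sqrt2\,\varepsilon^2$. Under the Castillo–Cator growth condition $\sum_{k\le K}k^2f_k^2\ge MK^{5/2}$, the minimax Hausdorff dimension of a confidence set for the center is exactly $(1-25M^2/(32\varepsilon^4))_+$. A single set, of level one and independent of $M$, attains it. Among signals of bounded energy, the same threshold makes the minimax rate jump from $\varepsilon$ to $\varepsilon^4$.

## 1 Introduction and main results

**The model.** We study the translation model

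$$dY(t)=f(t-\theta)\,dt+\varepsilon\,dW(t),\qquad t\in[-1/2,1/2]. \tag{1.1}$$

Here $W$ is a Brownian motion, $f$ is an unknown even signal of period one, and the center $\theta$ lies in $\Theta=[-\tau_0,\tau_0]$, with $0<\tau_0<1/4$. The noise level $\varepsilon$ is known and, except in Theorem 1.4, fixed.

**Context.** For smooth $f$ the center is estimated at rate $\varepsilon$, and ignorance of $f$ matters only at second order [2]. Castillo and Cator [1] considered signals whose Fisher information on the first $K$ frequencies grows like $K^{2-2\alpha}$, with $0<\alpha<1$. Up to logarithms, they obtained the rate $\varepsilon^{1/\alpha}$ for known $f$, and the rate $\varepsilon^{4/(1+4\alpha)}$ for unknown $f$ when $\alpha<1/4$. They also proved a lower bound $\varepsilon^{5/(1+4\alpha)}$. So the parametric exponent blows up as $\alpha\downarrow0$, and the semiparametric one stays bounded.

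Both semiparametric exponents do have a pole, at $\alpha=-1/4$. The signal is then a distribution and no longer a function, but the model, the classes and the periodogram keep their meaning. What happens there? Does one noisy observation determine $\theta$ exactly, and if not, to how small a set can $\theta$ be confined? To our knowledge, these questions have not been considered for unknown $f$.

**Main results.** We show that $\alpha=-1/4$ is critical and that the answer at this value depends on the constant in the class. We find the exact threshold for error-free recovery and prove that recovery holds at the threshold itself. We also determine the minimax dimension of confidence sets on the classes of [1], with no further assumption on the shape of the spectrum.

### 1.1 The sequence model

The Fourier coefficients $z_k=\sqrt2\int e^{2\pi ikt}dY(t)$ satisfy

$$z_k=f_ke^{2\pi ik\theta}+\varepsilon\zeta_k,\qquad k\ge1, \tag{1.2}$$

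where $f_k=\sqrt2\int f(t)\cos(2\pi kt)dt$ and the real and imaginary parts of the $\zeta_k$ are independent $\mathcal N(0,1)$ variables. We take (1.2) as the model and write $\mathbf P_{\theta,f}$ for its law. The signal ranges over the set $\mathcal D$ of real sequences of at most polynomial growth, that is, over even periodic distributions modulo constants.

For real $\alpha<1$, the classes of [1], without the constraints on $\|f\|$ and $f_1$, are

$$S_\alpha(K_0,M)=\Big\{f\in\mathcal D:\ \sum_{k\le K}k^2f_k^2\ge MK^{2-2\alpha}\ \text{ for all }K\ge K_0\Big\}.$$

Each contains signals supported on $k=1$ and the multiples of a large integer $q$. For such a signal, the centers $\theta$ and $\theta+1/q$ give equivalent laws. Almost sure recovery of a single point therefore needs a class that excludes hidden periods, and we use

$$R(c)=\{f\in\mathcal D:\ f_k^2\ge ck^{-1/2}\text{ for all large }k\}.$$

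The critical constants will be

$$c_*=2\sqrt2\,\varepsilon^2,\qquad M_*=\tfrac25c_*.$$

A *confidence set* is a data-dependent set $D\subset\Theta$ such that $\{(z,\tau):\tau\in D(z)\}$ is Borel. We write $\dim_H\le\dim_P$ for Hausdorff and packing dimension [8].

### 1.2 The parametric case

For known $f$, exact recovery was studied by Lev, Peled and Peres [7, Theorem 1.3]. For nonincreasing amplitudes, the shift is recoverable if $\limsup(\varepsilon^2\log K)^{-1}\sum_{k\le K}f_k^2$ exceeds one absolute constant. Below a smaller constant, the signal is not even detectable. This puts the parametric transition at $\alpha=0$. In the subcritical phase, the posterior of a random shift is a normalized Gaussian multiplicative chaos in the sense of Kahane [5]; see Shamov [10, Corollary 18].

Theorem 1.2 of [7] shows that a signal with known amplitudes and unknown signs is almost surely detectable exactly when $\sum f_k^4=\infty$. Signals with $f_k^2=ck^{-1/2}$ are thus detectable for every $c>0$. Their center, as we shall see, is recoverable only for $c\ge c_*$.

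### 1.3 Semiparametric recovery and confidence sets

The normalized odd part of the data about a candidate $\tau$ has coefficients

$$o_k(\tau)=\varepsilon^{-1}\operatorname{Im}(z_ke^{-2\pi ik\tau}).$$

At $\tau=\theta$ these are independent $\mathcal N(0,1)$ variables, whatever $f$ is. For $n\ge3$, put

$$Q_n(\tau)=\sum_{4\le k<2^n}k^{-1/2}\{o_k(\tau)^2-1\},\qquad w_n=\{2(\log 2)\,n\log\log n\}^{1/2}.$$

Minimizing $Q_n$ amounts to maximizing a cumulated periodogram with weights $k^{-1/2}$. Our estimator is

$$\hat\theta=\tau_0\wedge\inf\Big\{r\in\mathbb Q:\ \liminf_n\ w_n^{-1}\inf_{\tau\in\Theta,\ \tau\le r}Q_n(\tau)\le-\sqrt2\Big\}.$$

A signal whose energy sits on few frequencies has many approximate centers, so the confidence set needs further tests. For $j\ge2$, let $B_j=\{2^j,\dots,2^{j+1}-1\}$. Let $\mathcal J_j$ consist of the nonempty sets of the form

$$\Big\{k\in B_j:\ j^{-4}\sum_{\nu=1}^{j^4}\cos(2kt_\nu)\ge\frac2j\Big\},\qquad t_1,\dots,t_{j^4}\in4^{-j}\mathbb Z\cap[0,\pi].$$

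Then $B_j\in\mathcal J_j$ and $\log|\mathcal J_j|\le3j^5$. Define $\mathcal C$ as the set of $\tau\in\Theta$ satisfying both of the following conditions.

**(C1)** $Q_n(\tau)=o(n)$ and $\liminf_n Q_n(\tau)/w_n\le-\sqrt2$.

**(C2)** For all large $j$ and all $J\in\mathcal J_j$, $\ \sum_{k\in J}\{o_k(\tau)^2-1\}\le j^6|J|^{1/2}$.

Neither $\hat\theta$ nor $\mathcal C$ depends on $c,\alpha,K_0$ or $M$.

**Theorem 1.1.** *Let $c\ge c_*$. For every $\theta\in\Theta$ and $f\in R(c)$, almost surely $\hat\theta=\theta$ and $\mathcal C=\{\theta\}$.*

**Theorem 1.2.** *For every $\theta\in\Theta$ and $f\in\mathcal D$, almost surely $\theta\in\mathcal C$ and the following hold.*

*(i) If $f\in S_{-1/4}(K_0,M)$, then $\dim_P\mathcal C\le(1-M^2/M_*^2)_+$.*

*(ii) If moreover $M>M_*$ and $\sum_{k\le K}f_k^4=O(\log K)$, then $\mathcal C$ is finite.*

*(iii) If $f\in S_\alpha(K_0,M)$ with $\alpha<-1/4$, then $\mathcal C$ is countable.*

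### 1.4 Lower bounds

The threshold and the dimension cannot be improved, even by a statistician who knows every $|f_k|$.

**Theorem 1.3.** *Draw $\theta$ uniformly from $\Theta$, and let $f_k=\pm\sqrt c\,k^{-1/2-\alpha}$ with independent fair signs. Given any confidence set $D$ and any estimator $\tilde\theta$, almost every $(\theta,f)$ has the following properties.*

*(i) If $\alpha>-1/4$, then $\mathbf P_{\theta,f}(\theta\in D,\ D\text{ has Lebesgue measure zero})=0$.*

*(ii) If $\alpha=-1/4$ and $c<c_*$, then $\mathbf P_{\theta,f}(\tilde\theta=\theta)=0$ and*

$$\mathbf P_{\theta,f}\big(\theta\in D,\ \dim_HD<1-c^2/c_*^2\big)=0.$$

These signals belong to $S_\alpha(K_0,M)$ when $c$ is large enough. For $\alpha=-1/4$ they belong to $R(c)$ and to $S_{-1/4}(K_0,2c/5)$, because $\sum_{k\le K}k^{3/2}\ge\frac25K^{5/2}$. Hence Theorem 1.3 matches Theorem 1.1 and Theorem 1.2(i), at every positive confidence level.

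The transition is also visible for bounded energy and $\varepsilon\to0$, which is the setting of [1]. Let $2^n\le\varepsilon^{-4}<2^{n+1}$. For $\lambda>0$, let $\mathcal G_\varepsilon(\lambda)$ be the set of signals with

$$f_1=1,\qquad f_k^2=\lambda\varepsilon^2k^{-1/2}\ \ (4\le k<2^n),\qquad f_k=0\ \text{ otherwise}.$$

They satisfy $\|f\|^2\le1+2\lambda$. We call $r_\varepsilon$ the minimax rate if some estimator has error $O_P(r_\varepsilon)$ uniformly in $(\theta,f)$, and none has error $o_P(r_\varepsilon)$ uniformly.

**Theorem 1.4.** *The minimax rate over $\mathcal G_\varepsilon(\lambda)$ is $\varepsilon$ if $\lambda<2\sqrt2$, and $\varepsilon^4$ if $\lambda>2\sqrt2$. In the second case, a minimizer of $Q_n$ attains it.*

### 1.5 Discussion and perspectives

The results for $S_\alpha(K_0,M)$ at fixed noise level are as follows.

| Class | Best guaranteed size of a confidence set |
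|---|---|
| $\alpha>-1/4$ | positive Lebesgue measure |
| $\alpha=-1/4$, $M<M_*$ | dimension $1-M^2/M_*^2$ |
| $\alpha=-1/4$, $M\ge M_*$ | dimension $0$ |
| $\alpha<-1/4$ | at most countable |

The constant can be understood as follows. Averaging over signs removes the linear term of the log-likelihood. The leading remaining term is quadratic in the noise, and at $\alpha=-1/4$ it is a log-correlated field with parameter $\gamma=c/(2\varepsilon^2)$. The values $\gamma=\sqrt2$ and $1-\gamma^2/2$ are the familiar critical point and dimension of multiplicative chaos [5]; see [4] for non-Gaussian fields. Our lower bound adapts the change of measure and fractional moments of [6]. The main difficulty is to show that no other spectrum in $S_{-1/4}$ is worse than the power law.

Three questions remain open here. We do not know whether dimension zero can be improved to countability on all of $S_{-1/4}(K_0,M)$ when $M\ge M_*$. We do not determine the rate at $\lambda=2\sqrt2$ in Theorem 1.4. Nor do we treat the period model of [1], where the analogue of $c_*$ should be a critical observation time.

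## 2 Proofs: upper bounds

Divide $z_k$ and $f_k$ by $\varepsilon$ and measure angles in radians. Then $z_k=f_ke^{ik\theta}+\zeta_k$, the set $\Theta$ is a compact interval in $(-\pi/2,\pi/2)$, and $c_*=2\sqrt2$. We always write $h=\tau-\theta$. Constants $C$ may depend on $\Theta$ and the fixed parameters, and in Sections 2.2–2.4 on $f$. Summation by parts gives

$$\Big|\sum_{N\le k\le K}\frac{\cos2kh}k\Big|\le\frac1{N|\sin h|}. \tag{2.1}$$

Lemmas 2.1, 2.2, 2.3 and 3.1 are proved in Section 4.

### 2.1 Control of processes

Write $\zeta_ke^{-ik\tau}=u_k(\tau)+iv_k(\tau)$, so that $o_k=v_k-f_k\sin kh$. Define

$$V_J(h)=\sum_{k\in J}f_k^2\sin^2kh,\qquad A_j(h)=\sum_{k\in B_j}k^{-1/2}f_k^2\sin^2kh,$$

$$X_j(\tau)=\sum_{k\in B_j}\frac{u_k(\tau)^2-v_k(\tau)^2}{2\sqrt k},\qquad E_n=\sum_{4\le k<2^n}\frac{|\zeta_k|^2-2}{2\sqrt k}.$$

For a set $U$ of integers, such as an integer interval $[m,n)$, put $A_U=\sum_{j\in U}A_j$ and $X_U=\sum_{j\in U}X_j$. Finally, define the deterministic sets

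$$H(j_0)=\{h\in[-\pi,\pi]:\ V_J(h)\le12j^6|J|^{1/2}\text{ for all }j\ge j_0,\ J\in\mathcal J_j\}.$$

**Lemma 2.1.** *For each $\theta$ and $f\in\mathcal D$, the following hold almost surely.*

*(a) $\theta\in\mathcal C$, $E_n=o(n)$ and $\liminf E_n/w_n=-1$.*

*(b) Every $\tau\in\mathcal C$ has $h\in H(j_0)$ for some $j_0$.*

*(c) There is a finite random variable $\Xi$ such that, for all $n$ and $\tau$,*

$$\big|Q_n(\tau)-A_{[2,n)}(h)-E_n+X_{[2,n)}(\tau)\big|\le\Xi+\sum_{2\le j<n}2^{-j/5}A_j(h).$$

*Moreover, $\Xi$ is bounded in probability uniformly over $\theta$ and over signals with a given bound on $\sup_{k\ge4}|f_k|$.*

For $\tau\in\mathcal C$, part (b) with $J=B_j$ gives $A_j(h)\le12j^6$ for large $j$. So (a), (c) and (C1) imply that, almost surely,

$$X_{[2,n)}(\tau)=A_{[2,n)}(h)+o(n)\qquad\text{for every }\tau\in\mathcal C. \tag{2.2}$$

**Lemma 2.2.** *For $0<\gamma\le\sqrt2$, $U\subset[2,n)$ and any interval $I$ of length at most $2^{-n}$,*

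$$\mathbf E\exp\Big(\gamma\sup_IX_U\Big)\le C\,2^{\gamma^2|U|/2},$$

*where $C$ is an absolute constant.*

Take $\gamma=\sqrt2$ and cover $\Theta$ by $O(2^n)$ such intervals. Markov's inequality and the Borel–Cantelli lemma give, almost surely for large $n$,

$$\sup_\Theta X_{[2,n)}\le\sqrt2\,n\log2+2\log n. \tag{2.3}$$

### 2.2 Proof of Theorem 1.1

For large $j$ we have $A_j(h)\ge c\sum_{k\in B_j}k^{-1}\sin^2kh$, and this minorant is at most $c$. Fix $\delta>0$. By (2.1), uniformly over $\tau\in\Theta$ with $|h|\ge\delta$,

$$\sum_{2\le j<n}(1-2^{-j/5})A_j(h)\ge\tfrac c2\,n\log2-O(1).$$

Since $c/2\ge\sqrt2$, Lemma 2.1(c) and (2.3) yield

$$\inf_{|h|\ge\delta}Q_n(\tau)\ge E_n-O(\log n).$$

Thus, almost surely for every $\delta>0$,

$$\liminf_n w_n^{-1}\inf_{|h|\ge\delta}Q_n(\tau)\ge-1,\qquad\text{whereas}\qquad\liminf_n w_n^{-1}Q_n(\theta)\le-\sqrt2.$$

Both conclusions follow from the definitions of $\hat\theta$ and $\mathcal C$. $\square$

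### 2.3 The deterministic part

Fix $f\in S_{-1/4}(K_0,M)$ and $j_0$, and write $H=H(j_0)$. Put

$$b_j=\sum_{k\in B_j}k^{-1/2}f_k^2,\qquad \sigma_j=\max_{J\in\mathcal J_j}|J|^{-1/2}\sum_{k\in J}f_k^2\ \ge b_j.$$

We say that $h\in[-\pi,\pi]$ is *resonant at level $j$* if $b_j>1/j$ and

$$\rho_j(h):=b_j^{-1}\sum_{k\in B_j}k^{-1/2}f_k^2\cos2kh>5/j.$$

Since $A_j=\frac12b_j(1-\rho_j)$, a point $h$ that is not resonant at a level $j\ge5$ satisfies

$$A_j(h)\ge\tfrac12(1-5/j)\,b_j-1/j. \tag{2.4}$$

The next lemma says that resonances can be numerous only if some test in (C2) sees a strong signal.

**Lemma 2.3.** *The points resonant at level $j$ can be covered by at most $Cj^7\sigma_j^2$ intervals of length $2^{-j}$.*

A strong signal, in turn, stops $H$ from branching for a while. Given $n$, call an integer $l\ge2$ *frozen* if $\sigma_j\ge n^74^{l-j}$ for some $2\le j\le l$. For large $n$, the level $2$ is not frozen.

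**Lemma 2.4.** *For all large $n$, the following hold.*

*(a) If $l<n$ is frozen, no two points of $H$ are at a distance in $(2^{-l-1},2^{-l}]$.*

*(b) If $l$ is not frozen and $l'>l$, then $\sum_{l\le j<l'}b_j\ge\frac52M(l'-l)\log2-C\log n$.*

*Proof.* (a) Let $j$ witness that $l$ is frozen. Then $j\ge j_0$ if $n$ is large. Let $J$ attain $\sigma_j$, and suppose that $h,h'\in H$ are at a distance $\delta\in(2^{-l-1},2^{-l}]$. We have $k\delta\le2$ on $J$, and $\sin^2x\ge x^2/5$ on $[0,2]$. Therefore

$$\frac{n^7}{20}|J|^{1/2}\le\frac{\delta^24^j\sigma_j}5|J|^{1/2}\le V_J(\delta)\le2V_J(h)+2V_J(h')\le48n^6|J|^{1/2},$$

which is impossible for large $n$.

(b) Put $\Phi(x)=\sum_{k\le x}k^2f_k^2$, so that $\Phi(x)\ge Mx^{5/2}-Cx^{3/2}$ for $x\ge1$. As $l$ is not frozen,

$$\Phi(2^l-1)\le C+4\sum_{2\le j<l}2^{5j/2}\sigma_j\le Cn^72^{5l/2}\le x_0^{5/2},\qquad x_0:=n^32^l.$$

The claim is trivial if $x_0>2^{l'}$. Otherwise, the inequality $k^{-5/2}\ge\frac52\int_k^{2^{l'}}x^{-7/2}dx$ gives

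$$\sum_{l\le j<l'}b_j\ge\frac52\int_{x_0}^{2^{l'}}\frac{\Phi(x)-\Phi(2^l-1)}{x^{7/2}}\,dx\ge\frac52M\log\frac{2^{l'}}{x_0}-C.\qquad\square$$

### 2.4 Proof of Theorem 1.2

Coverage is Lemma 2.1(a).

**Part (i).** The classes decrease with $M$, so we may assume $M\le M_*$. Put

$$\gamma=5M/4\le\sqrt2,\qquad d=1-\gamma^2/2=1-M^2/M_*^2.$$

By Lemma 2.1(b) and countable stability of packing dimension, it suffices to treat $\mathcal C\cap(\theta+H)$ for each fixed $j_0$.

Fix $\kappa\in(0,1)$ and let $n$ be large. Consider the maximal runs of consecutive frozen integers, and call a run *long* if it has at least $\kappa n$ elements. Let $U$ be the set of levels in $[2,n)$ that lie in no long run. Then $U$ is a union of at most $1+1/\kappa$ integer intervals, each starting at a level that is not frozen. Moreover,

$$\sigma_j<n^74^{\kappa n}\qquad(j\in U), \tag{2.5}$$

since otherwise $j,\dots,j+\lfloor\kappa n\rfloor$ would all be frozen.

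For $m\in U$, let $H_m$ be the set of $h\in H$ whose last resonant level in $U$ is $m$. Let $H_1$ be the set of those with no resonant level in $U$. In both cases put $U_m=\{j\in U:j>m\}$.

*Step 1: covering $H_m$.* By Lemma 2.3 and (2.5), $H_m$ splits into at most $Cn^{21}16^{\kappa n}$ pieces of diameter at most $2^{-m-1}$. This is also true, trivially, for $m=1$.

Go through the levels $l=m+1,\dots,n-1$, starting each with pieces of diameter at most $2^{-l}$. If $l\in U$, cut each piece in half. If $l\notin U$, then $l$ is frozen, and by Lemma 2.4(a) each piece already has diameter at most $2^{-l-1}$. Hence $\theta+H_m$ has a deterministic cover by at most

$$Cn^{21}\,2^{|U_m|+4\kappa n} \tag{2.6}$$

intervals of length $2^{-n}$.

*Step 2: the noise is large at points of $\mathcal C$.* Only the first interval of $U_m$ can start with frozen levels. There are fewer than $\kappa n$ of these initial levels, since their run is not long. Discard them and apply Lemma 2.4(b) to each interval:

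$$\sum_{j\in U_m}b_j\ge2\gamma(|U_m|-\kappa n)\log2-O(\log n).$$

For $h\in H_m$, inequality (2.4) applies to all $j\in U_m$ with $j\ge5/\kappa$. Thus, for large $n$ and uniformly in $m$ and $h\in H_m$,

$$A_{U_m}(h)\ge\gamma(|U_m|-3\kappa n)\log2.$$

The set $U_m$ is a union of boundedly many intervals, so (2.2) can be applied at their endpoints. Hence each $\tau\in\mathcal C\cap(\theta+H)$ has the following property for all $n\ge n_0(\tau)$: if $h\in H_m$, then

$$X_{U_m}(\tau)\ge\gamma(|U_m|-4\kappa n)\log2. \tag{2.7}$$

*Step 3: counting.* Retain an interval of the cover of $\theta+H_m$ if (2.7) holds somewhere in it. By Lemma 2.2 and Markov's inequality, this has probability at most $C2^{-\gamma^2|U_m|/2+8\kappa n}$. Using (2.6) and summing over $m$, the expected number of retained intervals is at most $Cn^{22}2^{(d+12\kappa)n}$. So, almost surely, at most $2^{(d+13\kappa)n}$ intervals are retained for all large $n$.

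For each $n_0$, the points lying in a retained interval for every $n\ge n_0$ therefore form a set of upper box dimension at most $d+13\kappa$. By Step 2, these countably many sets cover $\mathcal C\cap(\theta+H)$. Let $\kappa\to0$ along a sequence.

**Part (ii).** By (2.2) and (2.3), each $\tau\in\mathcal C$ satisfies $A_{[2,n)}(h)\le\sqrt2\,n\log2+o(n)$. Together with Lemma 2.4(b) at $l=2$, this gives

$$\sum_{4\le k<2^n}k^{-1/2}f_k^2\cos2kh\ge\beta n-o(n),\qquad\beta=\tfrac52(M-M_*)\log2>0.$$

Sum this over $N$ distinct points of $\mathcal C$, with offsets $h_1,\dots,h_N$. By the Cauchy–Schwarz inequality and (2.1),

$$(N\beta n-o(n))^2\le\Big(\sum_{k<2^n}f_k^4\Big)\sum_{4\le k<2^n}\frac1k\Big|\sum_{\nu\le N}e^{2ikh_\nu}\Big|^2\le Cn\,(Nn+O(1)).$$

Letting $n\to\infty$ gives $N\le C/\beta^2$.

**Part (iii).** Suppose that two points of $H(j_0)$ are at a small distance $\delta>0$, and put $K=\lfloor1/\delta\rfloor$. The class condition, and the definition of $H(j_0)$ with $J=B_j$, give respectively

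$$C^{-1}K^{-2\alpha}\le\sum_{k\le K}f_k^2\sin^2k\delta\le CK^{1/2}\log^6K.$$

Since $-2\alpha>1/2$, this bounds $K$. Each $H(j_0)$ is therefore finite, and Lemma 2.1(b) concludes. $\square$

### 2.5 Upper bounds in Theorem 1.4

The estimator $\frac12\arg(z_1^2)$ has error $O_P(\varepsilon)$ for every $\lambda$.

Now let $\gamma=\lambda/2>\sqrt2$ and $\beta=(\gamma-\sqrt2)(\log2)/4$. After normalization, $f_k^2=2\gamma k^{-1/2}$ for $4\le k<2^n$. Consider the subsets of $\Theta$ given by

$$T_2=\{|h|>1/8\},\qquad T_m=\{2^{-m-1}<|h|\le2^{-m}\}\quad(3\le m<n),$$

and put $r=n-m$. By (2.1), $A_{[2,n)}\ge\gamma r\log2-C$ on $T_m$. Each of the following inequalities fails with probability $O(r^{-2})$:

$$\sup_{T_m}X_{[m,n)}\le(\sqrt2\log2+\beta)r,\qquad X_{[m,n)}(\theta)\ge-\beta r,\qquad\sup_{T_m}|X_{[2,m)}-X_{[2,m)}(\theta)|\le\beta r.$$

For the first, apply Lemma 2.2 with parameter $\sqrt2$ on $O(2^r)$ intervals. For the second, the fourth moment is $O(r^2)$. For the third, $\mathbf EX_{[2,m)}'(\tau)^2\le C4^m$, so the supremum has bounded second moment.

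When all three hold, Lemma 2.1(c) gives

$$\inf_{T_m}Q_n-Q_n(\theta)\ge\beta r-2\Xi-C.$$

Take a union bound over $r\ge r_0$. With probability tending to one as $r_0\to\infty$, uniformly in $\varepsilon$, $\theta$ and $f$, every minimizer of $Q_n$ lies within $2^{r_0-n}$ of $\theta$. Since $2^{-n}\le2\varepsilon^4$, the claim follows. $\square$

## 3 Proofs: lower bound results

We keep the normalization of Section 2. Let $\mathbf Q_\tau$ be the law of the data when the center is $\tau$ and $f_k=\pm a_k$ with fair signs. Write $\mathbf E_\tau$ for its expectation. Let $\mathbf Q_\circ$, with expectation $\mathbf E_\circ$, be obtained by rotating each coordinate through an independent uniform angle. The likelihood ratio of the $k$-th coordinate is

$$L_k(\tau)=\frac{\cosh\{a_k\operatorname{Re}(z_ke^{-ik\tau})\}}{I_0(a_k|z_k|)},\qquad I_0(x)=\frac1{2\pi}\int_0^{2\pi}\cosh(x\cos\varphi)\,d\varphi.$$

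**Lemma 3.1.** *For $0<p\le1$, uniformly over $\theta$, $\tau$ and bounded $a_k$,*

$$\mathbf E_\circ L_k(\theta)L_k(\tau)=1+\tfrac14a_k^4\cos2kh+O(a_k^6), \tag{3.1}$$

$$\mathbf E_\circ L_k(\tau)^{1+p}=1+\tfrac18p(1+p)a_k^4+O(a_k^6), \tag{3.2}$$

$$\mathbf E_\circ\big[\{L_k(\theta)-L_k(\tau)\}^2/L_k(\tau)\big]\le C(a_k^4\sin^2kh+a_k^8). \tag{3.3}$$

The next lemma bounds the likelihood mass near the true center.

**Lemma 3.2.** *Suppose that $a_k^2=2\gamma k^{-1/2}$ for $2^{m_0}\le k\le K$, where $m_0\ge0$. Let $\Lambda(\tau)$ be the product of the $L_k(\tau)$ over this range, and put $d_p=1-(1+p)\gamma^2/2$. For $0<p\le1$ and $m\ge m_0$,*

$$\mathbf E_\theta\Big(2^{m_0}\int_{2^{-m-1}<|h|\le2^{-m}}\Lambda(\tau)\,d\tau\Big)^p\le C\,2^{-(m-m_0)pd_p},$$

*where $C$ depends only on $\gamma$ and $p$.*

*Proof.* Let $T$ be the domain of integration; it has measure $2^{-m}$. Write $\Lambda=\Lambda^-\Lambda^+$, where the two factors collect $k<2^m$ and $k\ge2^m$. They are independent under $\mathbf Q_\theta$.

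Since $a_k^4/4=\gamma^2/k$, (3.1) and (2.1) give $\mathbf E_\theta\Lambda^+(\tau)\le C$ on $T$. Apply the conditional Jensen inequality, and then the inequalities of Hölder and Minkowski:

$$\mathbf E_\theta\Big(\int_T\Lambda\Big)^p\le C\,\mathbf E_\circ\Big[\Lambda^-(\theta)\Big(\int_T\Lambda^-\Big)^p\Big]\le C\,2^{-mp}\,\mathbf E_\circ\Lambda^-(\theta)^{1+p}.$$

The last step uses that the $\mathbf Q_\circ$-law of $\Lambda^-(\tau)$ does not depend on $\tau$. By (3.2), the final expectation is at most $C2^{(m-m_0)p(1+p)\gamma^2/2}$. $\square$

### 3.1 Proof of Theorem 1.3

We work under the joint law of $\theta$, the signs and the data. Put

$$\Lambda_K=\prod_{k\le K}L_k,\qquad Z_K=\int_\Theta\Lambda_K.$$

The posterior $\mu_K$ of $\theta$ given $z_1,\dots,z_K$ has density $\Lambda_K/Z_K$. By martingale convergence, $\mu_K$ converges weakly, almost surely, to the posterior $\mu$ given all the data.

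The quantity $|\Theta|/Z_K$ is the likelihood ratio of $\mathbf Q_\circ$ to the marginal law of $z_1,\dots,z_K$. It is a positive martingale, so

$$\sup_K Z_K^{-1}<\infty\quad\text{almost surely.} \tag{3.4}$$

**Part (i).** Here $\sum a_k^4<\infty$, so (3.1) gives

$$\mathbf E\Big[Z_K^{-1}\int_\Theta\Lambda_K^2\Big]=|\Theta|^{-1}\int_\Theta\mathbf E_\circ\Lambda_K^2\le C.$$

By Fatou's lemma and (3.4), the densities of $\mu_K$ almost surely have a subsequence bounded in $L^2$. Hence $\mu$ is absolutely continuous.

**Part (ii).** Put $\gamma=c/2<\sqrt2$ and take $0<s<1-\gamma^2/2$. Choose $p$ so small that $s<d_p$. Apply Lemma 3.2 with $m_0=0$ and use the subadditivity of $x\mapsto x^p$:

$$\sup_K\mathbf E\Big(\int_{|h|\le1}|h|^{-s}\Lambda_K(\tau)\,d\tau\Big)^p\le C\sum_{m\ge0}2^{mp(s-d_p)}<\infty.$$

Fatou's lemma, (3.4) and lower semicontinuity now give

$$\int|\tau-\theta|^{-s}\mu(d\tau)<\infty\quad\text{almost surely.}$$

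Given the data, $\theta$ has law $\mu$. So, almost surely, the $s$-potential of $\mu$ is finite $\mu$-almost everywhere. Any Borel set of positive $\mu$-measure then has a subset of positive measure on which this potential is bounded. The restriction of $\mu$ to that subset has finite $s$-energy, so the set has Hausdorff dimension at least $s$ [8, Chapter 8].

Let $s$ increase to $1-\gamma^2/2=1-c^2/c_*^2$ along a sequence. Almost surely, $\mu$ vanishes on all Borel sets of smaller dimension, and in particular on points.

In both parts, conditioning on the data shows that the event $\{\theta\in D,\ \mu(D)=0\}$ is null. The conclusions follow by Fubini's theorem, with $D=\{\tilde\theta\}$ for the estimator. $\square$

### 3.2 Lower bounds in Theorem 1.4

Give independent fair signs to the $f_k$ with $4\le k<2^n$. Choose $m_0$ with $\varepsilon/2<2^{-m_0}\le\varepsilon$.

Let $m_0\le m\le n$ and $|\theta|\le2^{-m}$. Then the $\chi^2$-divergence between the laws of $(z_k)_{k<2^m}$ under the centers $\theta$ and $0$ is bounded by a constant. Indeed, $1+\chi^2$ is multiplicative over coordinates. The first coordinate contributes at most $\exp(\theta^2/\varepsilon^2)\le e$. By (3.3), the others contribute at most

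$$\exp\Big\{C\sum_{k<2^m}(k\theta^2+k^{-2})\Big\}\le C.$$

Taking $m=n$, the centers $0$ and $2^{-n}$ cannot be tested consistently. This excludes error $o_P(\varepsilon^4)$ for every $\lambda$.

Now suppose that $\gamma=\lambda/2<\sqrt2$, and draw $\theta$ uniformly from $I=[0,2^{-m_0}]$. Let $\mathbf Q$ be the joint law of $\theta$ and the data. Let $\tilde{\mathbf Q}$ be the law obtained by generating the coordinates $k<2^{m_0}$ with center $0$ instead. The bound above, with $m=m_0$, gives

$$\mathbf Q(G)\le C\,\tilde{\mathbf Q}(G)^{1/2}\quad\text{for every event }G.$$

Under $\tilde{\mathbf Q}$, the posterior $\tilde\mu$ has density $\Lambda/Z$ on $I$, where $\Lambda$ is as in Lemma 3.2 with $K=2^n-1$, and $Z=\int_I\Lambda$. We have $\tilde{\mathbf E}(|I|/Z)=1$. Choose $p$ with $d_p>0$ and sum Lemma 3.2 over $m\ge m_0+r$. Markov's inequality, applied to that sum and to $|I|/Z$, shows that

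$$\Delta_r:=\tilde{\mathbf E}\,\tilde\mu\{\tau:|\tau-\theta|\le2^{-r}|I|\}\longrightarrow0\qquad(r\to\infty),$$

uniformly in small $\varepsilon$.

For an estimator $\tilde\theta$, let $G=\{|\tilde\theta-\theta|\le2^{-r-1}|I|\}$. Two independent posterior draws that are both this close to $\tilde\theta$ are within $2^{-r}|I|$ of each other. By Jensen's inequality, $\tilde{\mathbf Q}(G)^2\le\Delta_r$. Thus $\mathbf Q(G)\le C\Delta_r^{1/4}$, which excludes error $o_P(\varepsilon)$. $\square$

## 4 Appendix: technical lemmas

### 4.1 The noise

*Proof of Lemma 2.1.* Put $W_j=\sum_{k\in B_j}k^{-1/2}f_k\sin(kh)\,v_k$. We claim that, almost surely, for all $j$ beyond a finite random index $j_1$, all $J\in\mathcal J_j$ and all $\tau$,

$$\Big|\sum_{k\in J}(v_k^2-1)\Big|\le j^6|J|^{1/2},\qquad\Big|\sum_{k\in J}f_k\sin(kh)\,v_k\Big|\le j^3(1+V_J^{1/2}),\qquad|W_j|\le j^32^{-j/2}(1+V_{B_j}^{1/2}). \tag{4.1}$$

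At a fixed $\tau$, the $v_k$ are independent standard normal variables. By Bernstein's inequality and the Gaussian tail bound, each inequality with its right side halved fails with probability at most $2e^{-j^6/C}$. This remains summable in $j$ after a union bound over $\mathcal J_j$ and over a grid of mesh $e^{-j^2}$.

Almost surely $|\zeta_k|\le k$ for large $k$, and $f$ has polynomial growth. So both sides of each inequality are Lipschitz in $\tau$ with constant $e^{O(j)}$. The right sides are at least $2^{-j/2}$, so (4.1) extends from the grid to $\Theta$.

(a) The first inequality in (4.1) shows that $\theta$ satisfies (C2). The increments in $n$ of each of the sequences $Q_n(\theta)$ and $E_n$ are independent and centered, with bounded fourth moments. Their variances tend to $2\log2$ and $\log2$ respectively. Truncating the $j$-th increment at $j^{1/3}$ and recentering changes the sums by $O(\log n)$ almost surely. Kolmogorov's law of the iterated logarithm then shows that $Q_n(\theta)/w_n$ has upper and lower limits $\pm\sqrt2$, and that $E_n/w_n$ has upper and lower limits $\pm1$.

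(b) Expand $o_k^2=(v_k-f_k\sin kh)^2$. Condition (C2) and (4.1) give, for large $j$,

$$V_J\le2j^6|J|^{1/2}+2j^3(1+V_J^{1/2})\le6j^6|J|^{1/2}+V_J/2.$$

(c) The same expansion gives the identity

$$Q_n=A_{[2,n)}+E_n-X_{[2,n)}-2\sum_{2\le j<n}W_j.$$

Since $V_{B_j}\le2^{(j+1)/2}A_j$, the last inequality in (4.1) gives $2|W_j|\le2^{-j/5}(1+A_j)$ for $j\ge j_1$, after enlarging $j_1$ by a constant. We may take

$$\Xi=\sum_{j\ge2}2^{-j/5}+2\sum_{4\le k<2^{j_1}}|f_k||\zeta_k|.$$

The tail bound for $j_1$ involves $f$ only through a growth bound on $(f_k)_{k\ge4}$, which proves the uniformity. $\square$

*Proof of Lemma 2.2.* As in [3], we control a supremum by integrating a derivative. Write $X=X_U$ and fix $\tau_1\in I$. Then

$$\sup_Ie^{\gamma X}\le e^{\gamma X(\tau_1)}+\gamma\int_I|X'|e^{\gamma X}.$$

All frequencies involved satisfy $\gamma^2/k\le1/2$, so at each $\tau$,

$$\mathbf Ee^{\gamma X(\tau)}=\prod_{j\in U}\prod_{k\in B_j}(1-\gamma^2/k)^{-1/2}\le C\,2^{\gamma^2|U|/2}.$$

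Under the law tilted by $e^{\gamma X(\tau)}$, the $u_k$ and $v_k$ are independent centered normal variables with variances $(1\mp\gamma k^{-1/2})^{-1}$. Hence $X'=2\sum k^{1/2}u_kv_k$ has second moment at most $8\sum_{k<2^n}k\le4^{n+1}$ under that law. It follows that

$$\mathbf E|X'|e^{\gamma X}\le2^{n+1}\,\mathbf Ee^{\gamma X},$$

and $|I|\le2^{-n}$ completes the proof. $\square$

### 4.2 Resonances

*Proof of Lemma 2.3.* We may assume that resonant points exist, so that $\sigma_j\ge b_j>1/j$. By enlarging $C$, we may then assume that $j$ is large. Put

$$\Gamma=\{h\in[0,\pi]:\rho_j(h)>4/j\},\qquad G(k)=\frac1{|\Gamma|}\int_\Gamma\cos(2kh)\,dh,\qquad p_k=\frac{k^{-1/2}f_k^2}{b_j}.$$

The $p_k$ form a probability vector on $B_j$, and $\sum p_kG(k)>4/j$. Bessel's inequality gives $\sum_{k\ge1}G(k)^2\le2/|\Gamma|$.

We approximate $G$ by Maurey's sampling method [9]. Draw $t_1,\dots,t_{j^4}$ independently and uniformly from $\Gamma$. By Hoeffding's inequality, the average of the $\cos(2kt_\nu)$ is within $1/(2j)$ of $G(k)$ for all $k\in B_j$, with probability at least $1-2^{j+1}e^{-j^2/8}>0$. Fix such a sample and round it down to the grid $4^{-j}\mathbb Z$. Rounding changes each cosine by at most $2^{2-j}$, so the resulting average $g$ satisfies $|g-G|\le1/j$ on $B_j$.

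Let $J=\{k\in B_j:g(k)\ge2/j\}$. Since $\sum p_kg(k)>3/j$ and $g\le1$, we have $\sum_{k\in J}p_k>1/j$. In particular $J\in\mathcal J_j$, and

$$\sum_{k\in J}f_k^2\ge2^{j/2}b_j/j\ge2^{j/2}j^{-2}.$$

On $J$ we have $G\ge1/j$, so $|J|\le2j^2/|\Gamma|$. The definition of $\sigma_j$ now gives

$$|\Gamma|\le2j^6\sigma_j^2\,2^{-j}.$$

The function $\rho_j$ is $\pi$-periodic and $2^{j+2}$-Lipschitz. It therefore exceeds $4/j$ within distance $2^{-j-2}/j$ of every resonant point. A maximal $2^{-j-1}$-separated family of resonant points thus has at most $Cj2^j|\Gamma|\le Cj^7\sigma_j^2$ elements. The intervals of length $2^{-j}$ centered at these points form the required cover. $\square$

### 4.3 The likelihood ratio

*Proof of Lemma 3.1.* Drop the index on $a_k$ and $z_k$. Under $\mathbf Q_\circ$, the variable $z$ is rotation invariant and $\mathbf E_\circ|z|^4=8+O(a^2)$. Each exponential moment of $|z|$ is bounded uniformly over bounded $a$. Expanding $\cosh$ and $I_0$, and using $I_0\ge1$, we obtain

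$$L_k(\tau)=1+\tfrac14a^2\operatorname{Re}(z^2e^{-2ik\tau})+O(a^4e^{C|z|}).$$

Rotation invariance gives

$$\mathbf E_\circ\big[\operatorname{Re}(z^2e^{-2ik\theta})\operatorname{Re}(z^2e^{-2ik\tau})\big]=\tfrac12\mathbf E_\circ|z|^4\cos2kh.$$

As $\mathbf E_\circ L_k=1$, this proves (3.1).

For $y\ge0$ we have

$$y^{1+p}=1+(1+p)(y-1)+\tfrac12p(1+p)(y-1)^2+O(|y-1|^3).$$

Together with (3.1) at $h=0$, this proves (3.2).

Finally, $1/L_k(\tau)\le e^{a|z|}$ and

$$|L_k(\theta)-L_k(\tau)|\le\tfrac12a^2|z|^2|\sin kh|+O(a^4e^{C|z|}),$$

which proves (3.3). $\square$
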